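# Squared Residuals or Residual–Response Products? Robust Variance Estimation for a Random Regressor under Arbitrary Leverage

Claude

*Autonomous unpublished manuscript*

This paper studies the weighted sum of error variances that determines the standard error of a least squares coefficient in a heteroscedastic partially linear model. The available consistency results for general designs require either leverages below one half, or leverages away from one together with a bound on the mean. We assume independent observations with bounded fourth moments and variances bounded away from zero, and a random regressor whose mean, like that of the response, lies in the fitted space. A weighted sum of squared residuals then has relative error of order $\min(n^{1/2}/d,\ d^{-1/3})$, where $n$ is the sample size and $d$ is the number of residual degrees of freedom. No condition on the leverages or on the size of the mean is needed. For unrestricted means this rate is minimax in the worst case over designs. The $t$ statistic is asymptotically normal as soon as $d\to\infty$, and this extends to bounded clusters and to means that are only approximated, with sufficient accuracy, by the fitted space. We also find the order of the worst-case risk of the leave-one-out product estimator when the coefficient is zero, and show that the condition on the mean of the regressor cannot be dropped.

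## Introduction

When the error variances are unequal, inference about a regression coefficient requires a particular average of them. Consider the partially linear model

$$Y_i=\beta x_i+m(z_i)+\varepsilon_i,\qquad x_i=g(z_i)+v_i,\qquad i=1,\dots,n, \tag{1}$$

where $\beta$ is a scalar, the design points $z_i$ are fixed or conditioned on, and $m$ and $g$ are unknown functions. The pairs $(v_i,\varepsilon_i)$ are independent, with $E v_i=0$ and $E(\varepsilon_i\mid v_i)=0$. The variance $\sigma_i^2=E(\varepsilon_i^2\mid v_i)$ may depend on $i$ and on $x_i$, and no smoothness is assumed for it.

We identify $m$ and $g$ with their vectors of values. They are fitted by least squares in a nonrandom linear space $\mathcal W\subset\mathbb R^n$, spanned for instance by splines, wavelets or dummy variables. Let $M$ be the orthogonal projection onto $\mathcal W^\perp$ and let $d=\operatorname{tr}M\ge1$. The leverage of observation $i$ is $1-M_{ii}$. Put

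$$\hat v=Mx,\qquad \hat\beta=\hat v^\top Y/|\hat v|^2,\qquad e=M(Y-\hat\beta x),$$

with $\hat\beta=0$ if $\hat v=0$. The conditional variance of $\hat\beta$ is $V/|\hat v|^4$, where

$$V=\sum_{i=1}^n\hat v_i^2\sigma_i^2. \tag{2}$$

If the errors are homoscedastic, $V/|\hat v|^2$ is the usual error variance.

Two families of estimators are in use. The first is built from squared residuals, like the estimator of Hall and Marron (1990) for a constant variance. White (1980) replaces $\sigma_i^2$ in (2) by $e_i^2$, and Horn et al. (1975) add a leverage correction. Cattaneo et al. (2018) showed that such estimators are in general inconsistent when $\dim\mathcal W$ is proportional to $n$. They use instead the solution of

$$\sum_{j=1}^nM_{ij}^2\hat\sigma_j^2=e_i^2,\qquad i=1,\dots,n, \tag{3}$$

a system due to Hartley et al. (1969) and Rao (1970). They prove consistency when the largest leverage stays below, and away from, $1/2$. Dobriban and Su (2018) study this system for generic and random designs, and D'Adamo (2018) gives a version for clustered errors.

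The second family multiplies the residual by the response. For kernel smoothing with a constant variance, Alharbi and Patil proposed

$$\frac1n\sum_{i=1}^n\{Y_i-\hat m_{-i}(z_i)\}Y_i,$$

where $\hat m_{-i}$ omits the $i$th observation. They asked whether the product is better than the square, and whether omitting the observation helps. In their setting neither choice affects the leading term of the risk. The same product is the basis of the leave-out estimators of Kline et al. (2020), and of the estimator

$$\hat V_P=\sum_{i:\,M_{ii}>0}\hat v_i^2\,\frac{e_iY_i}{M_{ii}} \tag{4}$$

of Jochmans (2022). This estimator is consistent when the leverages stay away from one and the mean of the response does not grow too fast. It changes, however, when an element of $\mathcal W$ is added to $Y$. These results suggest that products are needed once leverage reaches $1/2$. The consistency theorems of Cattaneo et al. and of Jochmans both require $d$ to be of order $n$.

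We show that none of these restrictions is needed when the regressor has nondegenerate noise and its mean is well approximated by $\mathcal W$. For $\lambda\ge0$, solve

$$\sum_{j=1}^nM_{ij}^2\hat\sigma_j^2+\lambda M_{ii}\hat\sigma_i^2=e_i^2,\quad i=1,\dots,n,\qquad\text{and put}\qquad \hat V_\lambda=\sum_{i=1}^n\hat v_i^2\hat\sigma_i^2. \tag{5}$$

A solution always exists, and all solutions give the same $\hat V_\lambda$. The case $\lambda=0$ is the estimator of Cattaneo et al., extended to singular systems. Under the assumptions of the next section it is consistent for every design with $d/\sqrt n\to\infty$. With $\lambda=d^{-1/3}$, the estimator is consistent for every design with $d\to\infty$.

## The Main Results

### The Asymptotic Results

We allow dependence within known blocks $B$ that partition $\{1,\dots,n\}$. For a vector $w$, let $w_B$ be $w$ with the entries outside $B$ set to zero. For a matrix $F$, let $F_B$ be $F$ with the entries outside $B\times B$ set to zero. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Put

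$$\ell_B=\sum_{i\in B}M_{ii},\qquad \Omega=\operatorname{Cov}(v),\qquad \Sigma=\operatorname{Cov}(\varepsilon\mid v).$$

If $\ell_B=0$, the corresponding rows of $M$ vanish, and the block is omitted from all sums that involve division by $\ell_B$. The assumptions are as follows.

**A1:** Every block has at most $b$ elements, and the pairs $(v_B,\varepsilon_B)$ are independent across blocks.

**A2:** For every block, $Ev_B=0$, the eigenvalues of $\operatorname{Cov}(v_B)$ are at most $K$, and $\operatorname{Var}(v_B^\top Fv_B)\le K\|F\|^2$ for every matrix $F$. Almost surely, the conditional law of $\varepsilon_B$ given $v_B$ has the same three properties.

**A3:** The eigenvalues of $\Omega$, and almost surely those of $\Sigma$, are at least $1/K$.

**A4:** $m\in\mathcal W$ and $g\in\mathcal W$.

**A5:** Along the sequence of models considered,

$$b^2\sum_B\frac{|(Mm)_B|^4+|(Mg)_B|^4}{\ell_B}=o(d),\qquad |Mm|\,|Mg|=o(d^{1/2}).$$

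For bounded $b$, A2 amounts to zero means and bounded fourth moments, conditional ones in the case of $\varepsilon$. For any $b$, it holds for centered Gaussian blocks with bounded covariance eigenvalues.

Assumption A5 is a nonparametric relaxation of A4. For example, let $b=1$ and let $\mathcal W$ consist of the step functions on a partition in whose cells $m$ and $g$ oscillate by at most $\omega_m$ and $\omega_g$. Each $M_{ii}$ is then zero or at least $1/2$, so A5 holds if $\omega_m$, $\omega_g$ and $d^{1/2}\omega_m\omega_g$ tend to zero.

With blocks, the target is $V=\hat v^\top\Sigma\hat v$. The estimator is $\hat V_\lambda=\hat v^\top\hat\Sigma\hat v$, where $\hat\Sigma$ is any block diagonal solution of

$$(M\hat\Sigma M)_B+\lambda\ell_B\hat\Sigma_B=e_Be_B^\top\quad\text{for every }B. \tag{6}$$

For $b=1$ this is (5). Finally, define

$$\hat V=\begin{cases}\hat V_0,& n\le d^{4/3},\\ \hat V_\lambda\ \text{ with }\lambda=b^{-1}d^{-1/3},& n>d^{4/3}.\end{cases} \tag{7}$$

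Throughout, $C$ denotes a constant that depends only on $K$, and $c$ denotes a positive absolute constant. Both may change from line to line.

**Theorem 2.1** *Let A1, A2 and A4 hold. For every space $\mathcal W$ and every $\lambda>0$,*

$$\begin{aligned}(i)\quad&E(\hat V_0-V)^2\le C\,bn,\\ (ii)\quad&E(\hat V_\lambda-V)^2\le C\,(bd+d/\lambda+b^3\lambda^2d^2).\end{aligned}$$

*In particular, $E(\hat V-V)^2\le C\,b\min(n,d^{4/3})$.*

**Remark:** If A3 also holds and $d\to\infty$, then $V$ is of exact order $d$ with probability tending to one. For bounded $b$ we obtain

$$\frac{\hat V}{V}-1=O_P\left\{\min\left(\frac{n^{1/2}}{d},\ d^{-1/3}\right)\right\}. \tag{8}$$

This is the root-$n$ rate whenever $d$ is a fixed positive fraction of $n$, however small.

The next theorem shows that (8) cannot be improved. Let $\mathcal G(\mathcal W)$ be the set of models (1) in which $\beta=0$, $m,g\in\mathcal W$, and all the $v_i$ and $\varepsilon_i$ are mutually independent centered normal variables with variances in $[1/2,3/2]$. These models satisfy A1–A4 with $b=1$ and $K=5$.

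**Theorem 2.2** *Let $1\le d\le n$, and let $\tilde V$ range over all measurable functions of $(x,Y)$.*

*(i) For every $\mathcal W\subset\mathbb R^n$ of codimension $d$,*

$$\inf_{\tilde V}\sup_{\mathcal G(\mathcal W)}P\big(|\tilde V-V|\ge c\,d^{1/2}\big)\ge c.$$

*(ii) There is a space $\mathcal W\subset\mathbb R^n$ of codimension $d$ for which*

$$\inf_{\tilde V}\sup_{\mathcal G(\mathcal W)}P\big\{|\tilde V-V|\ge c\min(n^{1/2},d^{2/3})\big\}\ge c.$$

Thus, for $b=1$ and the least favorable design, the minimax mean squared error is of order $\min(n,d^{4/3})$ for every $n$ and $d$. Also, along any sequence of designs, $V$ can be estimated with vanishing relative error, uniformly over $\mathcal G(\mathcal W)$, if and only if $d\to\infty$.

The same condition on $d$ is enough for confidence intervals.

**Theorem 2.3** *Consider a sequence of models satisfying A1, A2, A3 and A5 with $K$ fixed. Suppose that $b\min(n,d^{4/3})=o(d^2)$, which for bounded $b$ means only that $d\to\infty$. Then*

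$$\frac{\hat V}{V}\xrightarrow{P}1,\qquad \frac{|\hat v|^2(\hat\beta-\beta)}{\hat V^{1/2}}\xrightarrow{d}N(0,1).$$

*The same conclusions hold for $\hat V_0$ if $bn=o(d^2)$.*

The statistic may be defined arbitrarily on the event $\hat V\le0$, whose probability tends to zero. The last theorem concerns the product estimator (4).

**Theorem 2.4** *Let $b=1$, $\beta=0$ and $m\in\mathcal W$.*

*(i) If A1 and A2 hold and $(Mg)_i^2\le KM_{ii}$ for all $i$, then $E(\hat V_P-V)^2\le C(d+|m|^2)$.*

*(ii) Let $3\le d<n$ and $R\ge0$. Let $g=0$, and let all the $v_i$ and $\varepsilon_i$ be independent standard normal variables. There are a space $\mathcal W$ of codimension $d$ and a mean $m\in\mathcal W$, with $|m|=R$ and $\max_i|m_i|\le R/(n-d)^{1/2}$, such that*

$$E(\hat V_P-V)^2\ge c\,(d+R^2),\qquad P(|\hat V_P-V|\ge cR)\ge c.$$

### Discussion

Theorems 2.1, 2.2 and 2.4 give a sharp comparison of the square and the product. Take independent observations, $\beta=0$ and $3\le d<n$, and assume A4. The worst-case mean squared errors are of order

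$$\min(n,d^{4/3})\quad\text{for }\hat V,\qquad\qquad d+|m|^2\quad\text{for }\hat V_P.$$

The term $|m|^2$ is the counterpart of the integral $\int m^2$ in the variance formula of Alharbi and Patil. The product can have the smaller order only if both $d/n$ and $|m|^2/n$ tend to zero. If $d=O(n^{1/2})$, it can be inconsistent even for a bounded mean, while $\hat V$ is consistent whenever $d\to\infty$. No observation has to be left out to compute $\hat V$, and $\hat V$ is unchanged when an element of $\mathcal W$ is added to $Y$.

The threshold $1/2$ enters the argument of Cattaneo et al. through diagonal dominance, which bounds the inverse of the matrix $(M_{ij}^2)$. Our proof avoids this inverse. The target depends on $\Sigma$ only through $M\Sigma M$, and solving (3) amounts to projecting $ee^\top$ orthogonally onto the matrices $MDM$ with $D$ diagonal. This description of quadratic estimators is classical; see Rao and Kleffe (1988). What we add is that the random matrix $\hat v\hat v^\top$, whose squared norm is of order $d^2$, has a projection onto that space of expected squared norm only $O(n)$. This holds however ill-conditioned the system is.

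For smaller $d$, some regularization is necessary. Once $n\ge d(d+1)/2$, the matrices $MDM$ can exhaust the symmetric matrices on $\mathcal W^\perp$, and then $\hat V_0=(\hat v^\top e)^2=0$. The weights $M_{ii}$ in (5) are chosen so that the normalized system has trace $d$, regardless of $n$. The regularized projection therefore has effective dimension at most $d/\lambda$, and it costs a bias of order $\lambda d$. Balancing the two gives the rate $d^{-1/3}$.

A standard example is a panel with two periods, unit effects and further controls. The unit effects alone make every leverage at least $1/2$, and the further controls may bring leverages arbitrarily close to one. Taking the units as blocks, Theorem 2.3 applies to every such design under A1–A4 when $d\to\infty$, with serial correlation allowed within units.

## Finite Sample Behavior

The bounds in Theorems 2.1, 2.2 and 2.4 hold at every sample size. There is also a bound that can be computed from the design and requires no assumption on the regressor. Let $S$ be the value of $\hat V_0$ obtained when $e$ is replaced by $\hat v$ in (6).

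**Proposition 3.1** *Let A1 and A2 hold, let $m\in\mathcal W$, and let $g$ be arbitrary. Then*

$$E\{(\hat V_0-V)^2\mid x\}\le CS.$$

*If $b=1$ and every $M_{ii}>1/2$, then $S\le\sum_i\hat v_i^4/\{M_{ii}(2M_{ii}-1)\}$.*

Since A2 permits $v=0$, this covers deterministic regressors. When the eigenvalues of $\Sigma$ are at least $1/K$, the observable ratio $S/|\hat v|^4$ bounds the conditional relative mean squared error up to a constant. If $b=1$ and all leverages are at most $1/2-\delta$, this ratio is at most $\max_i\hat v_i^2/(\delta|\hat v|^2)$, which recovers the leverage condition of Cattaneo et al.

If the leverage condition and the condition on $g$ both fail, the product can have a real advantage. The following example adapts the two-instrument layout of Grubbs (1948), who used products of this kind to separate the two variances.

**Proposition 3.2** *Let $n=2k$ with $k\ge2$, and let $\mathbf 1$ be the vector of ones in $\mathbb R^k$. Take*

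$$\mathcal W=\{(a,\ a+t\mathbf 1):a\perp\mathbf 1,\ t\in\mathbb R\},\qquad g=(\mathbf 1,0),\qquad \beta=0,\qquad m\in\mathcal W.$$

*Let all the $v_i$ and $\varepsilon_i$ be independent centered normal variables. The $v_i$ have variance one. The errors have variance $\theta$ in the first half of the sample and $2-\theta$ in the second, where $\theta\in\{1/2,3/2\}$. Then $d=k$, the leverages are $(1\pm k^{-1})/2$, and*

$$E(\hat V_P-V)^2\le C(k+|m|^2).$$

*In contrast, every function $\tilde V$ of $(x,MY)$ satisfies $P(|\tilde V-V|\ge k/2)\ge1/6$ for one of the two values of $\theta$.*

Here $V$ is of order $k$. The product is therefore consistent when $|m|=o(k)$, and no estimator based on the regressor and the residuals is consistent. In particular, the restriction on $g$ in A5 cannot be removed.

## Conclusion

Under A1, A2, A3 and A5 with bounded blocks, ordinary residuals give consistent standard errors and asymptotically correct confidence intervals as soon as the residual degrees of freedom diverge. The leverages and the size of the mean play no role. For independent observations and unrestricted means in the fitted space, the rate $\min(n^{1/2}/d,d^{-1/3})$ is minimax in the worst case over designs.

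The residual–response product keeps an advantage in some designs where the regressor has a substantial systematic part outside the fitted space. We have not determined the minimax rate under a given bound on the mean, and we do not claim that the dependence on the block size is optimal.

## References

- Alharbi, Y. F. and Patil, P. N. The estimation of error variance in nonparametric regression models.
- Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *The Annals of Statistics* 41, 1780-1815.
- Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113, 1350-1361.
- D'Adamo, R. (2018). Cluster-robust standard errors for linear regression models with many controls. arXiv:1806.07314.
- Dobriban, E. and Su, W. J. (2018). Robust inference under heteroskedasticity via the Hadamard estimator. arXiv:1807.00347.
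- Grubbs, F. E. (1948). On estimating precision of measuring instruments and product variability. *Journal of the American Statistical Association* 43, 243-264.
- Hall, P. and Marron, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* 77, 415-419.
- Hartley, H. O., Rao, J. N. K. and Kiefer, G. (1969). Variance estimation with one unit per stratum. *Journal of the American Statistical Association* 64, 841-851.
- Horn, S. D., Horn, R. A. and Duncan, D. B. (1975). Estimating heteroscedastic variances in linear models. *Journal of the American Statistical Association* 70, 380-385.
- Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. *Journal of the American Statistical Association* 117, 887-896.
- Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859-1898.
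- Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *Journal of the American Statistical Association* 65, 161-172.
- Rao, C. R. and Kleffe, J. (1988). Estimation of variance components and applications. Amsterdam: *North-Holland*.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305-1321.
- White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48, 817-838.

## Appendix

### Preliminary Lemmas

Assume A1 and A2. Given $v$, the blocks $\varepsilon_B$ are independent, and $\Sigma_B$ is a function of $v_B$ alone. The first lemma therefore applies both to $v$ and, conditionally, to $\varepsilon$.

**Lemma A.1** *Let $w$ have independent blocks with the three properties in A2. Then $\operatorname{Var}(w^\top Fw)\le C\|F\|^2$ for every $F$. Moreover, $E|(Mw)_B|^2\le K\ell_B$ and $E|(Mw)_B|^4\le C\ell_B^2$.*

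*Proof.* We may take $F$ symmetric. The terms $w_B^\top Fw_B$, and the terms $2w_B^\top Fw_{B'}$ over unordered pairs $B\ne B'$, are mutually uncorrelated. The variance of each is at most $C$ times the squared norm of the corresponding submatrix of $F$. This proves the first claim. For the others, note that $|(Mw)_B|^2=w^\top MI_BMw$, and that $MI_BM$ is positive semidefinite with trace $\ell_B$. ∎

Give the $n\times n$ matrices the inner product $\langle F,G\rangle=\operatorname{tr}(F^\top G)$. The map $\mathcal PF=MFM$ is an orthogonal projection. On block diagonal matrices supported by the blocks with $\ell_B>0$, define

$$\Phi D=\sum_B\ell_B^{-1/2}MD_BM,\qquad\text{so that}\qquad \Phi^*F=\sum_B\ell_B^{-1/2}(MFM)_B.$$

For vectors $t$ and $w$,

$$\|\Phi^*(tw^\top)\|^2=\sum_B\ell_B^{-1}|(Mt)_B|^2\,|(Mw)_B|^2. \tag{9}$$

For $\lambda>0$, let $\mathcal K=\Phi\Phi^*(\Phi\Phi^*+\lambda)^{-1}$. For $\lambda=0$, let $\mathcal K$ be the orthogonal projection onto the range of $\Phi$. Put $\mathcal R=\mathcal P-\mathcal K$.

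The range of $\Phi$ lies in that of $\mathcal P$. Hence $\mathcal K$ and $\mathcal R$ are self-adjoint, lie between $0$ and $\mathcal P$, and are unchanged by composition with $\mathcal P$. In particular, $\|\mathcal KF\|$ and $\|\mathcal RF\|$ are at most $\|MFM\|$. Both operators commute with transposition, because $\Phi\Phi^*$ does.

**Lemma A.2** *(a) The system (6) has a solution, and every solution gives $\hat V_\lambda=\langle\hat v\hat v^\top,\mathcal K(ee^\top)\rangle$.*

*(b) We have $\operatorname{tr}\mathcal K\le bn$. If $\lambda>0$, then also $\operatorname{tr}\mathcal K\le d/\lambda$ and $\langle F,\mathcal KF\rangle\le\|\Phi^*F\|^2/\lambda$.*

*(c) For block diagonal $D$, put $\|D\|_\ell^2=\sum_B\ell_B\|D_B\|^2$. Then, for every $F$,*

$$\langle D,\mathcal RD\rangle\le\lambda\|D\|_\ell^2,\qquad \max\{|\langle F,\mathcal KD\rangle|,\ |\langle F,\mathcal RD\rangle|\}\le\|\Phi^*F\|\,\|D\|_\ell.$$

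*If $\lambda=0$, then $\mathcal RD=0$.*

*(d) $E\langle vv^\top,\mathcal K(vv^\top)\rangle\le C(d+\operatorname{tr}\mathcal K)$.*

*Proof.* (a) Put $\Gamma=\sum_B\ell_B^{1/2}\hat\Sigma_B$, so that $\Phi\Gamma=M\hat\Sigma M$. Since $Me=e$, the system (6) is equivalent to $(\Phi^*\Phi+\lambda)\Gamma=\Phi^*(ee^\top)$. These normal equations are solvable, and every solution satisfies $\Phi\Gamma=\mathcal K(ee^\top)$. Now use $M\hat v=\hat v$.

(b) The domain of $\Phi$ has dimension at most $bn$. For $\lambda>0$ we have $\mathcal K\preceq\Phi\Phi^*/\lambda$. Evaluating $\Phi$ on the matrix units gives

$$\operatorname{tr}\Phi\Phi^*=\sum_B\ell_B^{-1}\sum_{i,j\in B}M_{ii}M_{jj}=\sum_B\ell_B=d.$$

(c) Put $\tilde D=\sum_B\ell_B^{1/2}D_B$. Then $\mathcal PD=\Phi\tilde D$ and $\|\tilde D\|=\|D\|_\ell$. Let $\mathcal J=\Phi^*\Phi(\Phi^*\Phi+\lambda)^{-1}$ for $\lambda>0$, and $\mathcal J=I$ for $\lambda=0$. We have $0\preceq\mathcal J\preceq I$ and

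$$\mathcal KD=\Phi\mathcal J\tilde D,\qquad \mathcal RD=\Phi(I-\mathcal J)\tilde D,\qquad \Phi^*\Phi(I-\mathcal J)=\lambda\mathcal J.$$

All the claims follow from these identities.

(d) Let $F_j$ be an orthonormal eigenbasis of $\mathcal K$, with eigenvalues $\kappa_j$. By Lemma A.1, the expectation is

$$\sum_j\kappa_jE(v^\top F_jv)^2\le\sum_j\kappa_j\{\langle\Omega,F_j\rangle^2+C\}\le\|M\Omega M\|^2+C\operatorname{tr}\mathcal K.$$

Finally, $\|M\Omega M\|^2\le K^2d$. ∎

The next lemma controls the bias due to regularization. The dependence of $\Sigma$ on $v$ is the main difficulty.

**Lemma A.3** *Let $Z=\langle vv^\top,\mathcal R\Sigma\rangle$. If $\lambda=0$, then $Z=0$. If $\lambda>0$, then*

$$EZ^2\le C(bd+d/\lambda+b^3\lambda^2d^2).$$

*Proof.* The case $\lambda=0$ is in Lemma A.2(c), so let $\lambda>0$. Put $\bar\Sigma=E\Sigma$ and $\Delta_B=\Sigma_B-\bar\Sigma_B$. Each $\Delta_B$ is a centered function of $v_B$ with operator norm at most $K$. Hence

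$$\|M\Delta_BM\|^2=\operatorname{tr}(\Delta_BM_B\Delta_BM_B)\le K^2\|M_B\|^2,\qquad \sum_B\|M_B\|^2\le\|M\|^2=d. \tag{10}$$

Define the vectors $y(B)=(\mathcal R\Delta_B)v_B$ and $\bar y=\sum_BEy(B)$. Since $E|v_B|^2\le Kb$, (10) gives $\sum_BE|y(B)|^2\le Cbd$.

The matrices $\mathcal R\Delta_B$ are symmetric, so $Z=Z_0+Z_1+Z_2+Z_3+Z_4$, where

$$\begin{aligned}
Z_0&=\Big\langle\sum_Bv_Bv_B^\top,\ \mathcal R\Sigma\Big\rangle, &
Z_1&=\sum_{B\ne B'}v_B^\top(\mathcal R\bar\Sigma)v_{B'},\\
Z_2&=\sum_{B,B',B''\text{ distinct}}v_{B'}^\top(\mathcal R\Delta_B)v_{B''}, &
Z_3&=2\sum_{B\ne B'}v_{B'}^\top\{y(B)-Ey(B)\},\\
Z_4&=2v^\top\bar y-2\sum_Bv_B^\top Ey(B).
\end{aligned}$$

The Cauchy–Schwarz inequality for the form $\mathcal R$, together with Lemma A.2(c), gives

$$Z_0^2\le\lambda^2\Big(\sum_B\ell_B|v_B|^4\Big)\Big(\sum_B\ell_B\|\Sigma_B\|^2\Big).$$

By A2, $E|v_B|^4\le Cb^2$ and $\|\Sigma_B\|^2\le K^2b$. Thus $EZ_0^2\le Cb^3\lambda^2d^2$.

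Each summand of $Z_1$, $Z_2$ or $Z_3$ has mean zero when any one of its blocks is integrated out. Within each sum, summands with different sets of blocks are therefore orthogonal, and at most six summands share a set. It follows that

$$EZ_1^2\le C\|\mathcal R\bar\Sigma\|^2\le Cd,\qquad EZ_2^2\le C\sum_BE\|\mathcal R\Delta_B\|^2\le Cd,\qquad EZ_3^2\le C\sum_BE|y(B)|^2\le Cbd.$$

Also $EZ_4^2\le C|\bar y|^2+Cbd$, so it remains to bound $|\bar y|$. For a unit vector $t$, the identity $\mathcal R=\mathcal P-\mathcal K$ gives

$$t^\top\bar y=\sum_BE\{(Mt)_B^\top\Delta_BM_Bv_B\}-\sum_BE\langle tv_B^\top,\mathcal K\Delta_B\rangle.$$

The first sum is bounded in absolute value by $C\sum_B|(Mt)_B|\,\|M_B\|\le Cd^{1/2}$. By the Cauchy–Schwarz inequality, (10) and Lemma A.2(b), the square of the second sum is at most

$$\sum_BE\langle\Delta_B,\mathcal K\Delta_B\rangle\cdot\sum_BE\langle tv_B^\top,\mathcal K(tv_B^\top)\rangle\le\frac{Cd}{\lambda}\sum_BE\|\Phi^*(tv_B^\top)\|^2.$$

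The $v_B$ are independent and centered, so the last sum equals $E\|\Phi^*(tv^\top)\|^2$. By (9) and Lemma A.1,

$$E\|\Phi^*(tv^\top)\|^2\le K|Mt|^2. \tag{11}$$

Hence $|\bar y|^2\le C(d+d/\lambda)$, and the lemma follows. ∎

### Proof of Theorem 2.1 and Proposition 3.1

Put $u=\hat v/|\hat v|$, with $u=0$ if $\hat v=0$, and $N=M-uu^\top$. Then $N$ is an orthogonal projection, $Nx=0$ and $e=N(m+\varepsilon)$. Let $A=\mathcal K(\hat v\hat v^\top)$. This matrix is symmetric, $A=MAM$, and $\hat V_\lambda=e^\top Ae$ by Lemma A.2(a).

Since $NAN=(I-uu^\top)A(I-uu^\top)$, we have $|\langle NAN-A,\Sigma\rangle|\le3K\|A\|$. Lemma A.1, applied conditionally on $v$, now gives

$$E\big[\{\varepsilon^\top NAN\varepsilon-\langle A,\Sigma\rangle\}^2\mid v\big]\le C\|A\|^2\le C\langle\hat v\hat v^\top,\mathcal K(\hat v\hat v^\top)\rangle. \tag{12}$$

Moreover,

$$V-\langle A,\Sigma\rangle=\langle\hat v\hat v^\top,\mathcal R\Sigma\rangle. \tag{13}$$

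These two relations hold for arbitrary $m$ and $g$.

Under A4, $e=N\varepsilon$ and $\hat v=Mv$. The right side of (13) is then $Z$, and Lemma A.2(d) yields

$$E(\hat V_\lambda-V)^2\le C(d+\operatorname{tr}\mathcal K)+2EZ^2.$$

Parts (i) and (ii) of Theorem 2.1 follow from Lemmas A.2(b) and A.3. Substituting the choice (7) gives the last claim.

For Proposition 3.1, take $\lambda=0$. Again $e=N\varepsilon$. The right side of (13) vanishes, and the right side of (12) is $CS$.

Now let $b=1$ and $H=(M_{ij}^2)$. Since $\sum_{j\ne i}M_{ij}^2=M_{ii}-M_{ii}^2$, diagonal dominance gives $H\succeq\operatorname{diag}\{M_{ii}(2M_{ii}-1)\}$. If every $M_{ii}>1/2$, then $S=\sum_{i,j}\hat v_i^2(H^{-1})_{ij}\hat v_j^2$, and the stated bound follows. ∎

### Proof of Theorem 2.2

Let $U$ be an $n\times d$ matrix with orthonormal columns spanning $\mathcal W^\perp$. Put $\xi=U^\top v$ and $\eta=U^\top\varepsilon$. In $\mathcal G(\mathcal W)$ we have $V=\xi^\top(U^\top\Sigma U)\xi$.

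We first reduce the data to $(\xi,\eta)$. Fix a prior on the variances. Independently of everything else, draw $g$ and $m$ independently from $N\{0,\tau^2(I-M)\}$. Given the variances and $(v,\varepsilon)$, the total variation distance between the laws of

$$(g+v,\ m+\varepsilon)\qquad\text{and}\qquad(g+Mv,\ m+M\varepsilon)$$

is at most $(|v|+|\varepsilon|)/\tau$. The second pair is a function of $(\xi,\eta)$ and of independent randomness. Letting $\tau\to\infty$, it is enough to bound from below the Bayes error probability of randomized estimators based on $(\xi,\eta)$.

*Part (i).* Let the $v_i$ have variance one. Let the errors have common variance $\theta$, equal to $1$ or $1+\delta$ with equal probability, where $\delta=1/(2d^{1/2})$. Then $V=\theta|\xi|^2$.

The Kullback–Leibler divergence of $N\{0,(1+\delta)I_d\}$ from $N(0,I_d)$ is at most $d\delta^2/4=1/16$. By Pinsker's inequality, the total variation distance is less than $1/5$. Given $\xi$, any estimator therefore errs by at least $\delta|\xi|^2/2$ with probability at least $2/5$. The Paley–Zygmund inequality gives $P(|\xi|^2\ge d/2)\ge1/12$. So the error is at least $d^{1/2}/8$ with probability at least $1/30$.

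*Part (ii).* We couple the variances of the regressor with those of the errors, in the spirit of the lower bounds for bilinear functionals of Robins et al. (2009). The likelihood calculation is the usual one for spiked covariances, as in Berthet and Rigollet (2013).

Let $k=\lfloor\min(n/d,d^{1/3})\rfloor$. If $k<70$, then $\min(n,d^{4/3})<70d$, and part (i) suffices. Assume $k\ge70$ and put $J=\lfloor d/k\rfloor$, so that $J\ge k^2$.

Let $f_1,\dots,f_k$ be the coordinate vectors of $\mathbb R^k$. Let $U_0$ be the matrix with the $k(k-1)$ rows

$$\frac{(f_a\pm f_{a'})^\top}{\{2(k-1)\}^{1/2}},\qquad a<a'.$$

Then $U_0^\top U_0=I_k$. Let $U$ be the direct sum of $J$ copies of $U_0$ and of $I_{d-Jk}$, padded with zero rows to have $n$ rows. This is possible because $Jk(k-1)+d-Jk\le d(k-1)\le n$. Take $\mathcal W=\ker U^\top$.

For $s\in\{-1,1\}^k$, assign to row $(a,a',\pm)$ of $U_0$ the variance

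$$1+\frac1{2k}\pm\frac{k-1}{2k}\,s_as_{a'}\in[1/2,3/2].$$

If $D_s$ is the diagonal matrix of these variances, direct multiplication gives

$$U_0^\top D_sU_0=I_k+\frac{ss^\top}{2k}. \tag{14}$$

For $0\le\rho\le1$, define a prior $\Pi_\rho$ as follows, independently for each copy $j\le J$. Draw $s_j$ uniformly from $\{-1,1\}^k$. With probability $\rho$ put $t_j=s_j$, and otherwise draw $t_j$ independently and uniformly. In copy $j$, give $v$ the covariance $D_{s_j}$ and $\varepsilon$ the covariance $D_{t_j}$. All remaining variances equal one. We compare $\Pi_0$ with $\Pi_\rho$ for $\rho=k/J^{1/2}\le1$.

*The two mixtures are close.* Let $(\xi_j,\eta_j)$ be the coordinates belonging to copy $j$. The centered normal law with covariance (14) has density

$$L_s(w)=(2/3)^{1/2}\exp\{(s^\top w)^2/(6k)\}$$

with respect to $N(0,I_k)$. Gaussian integration gives

$$\psi(s,t):=\int L_sL_t\,dN(0,I_k)=\Big\{1-\frac{(s^\top t)^2}{4k^2}\Big\}^{-1/2}.$$

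Under $\Pi_\rho$, the density of $(\xi_j,\eta_j)$ with respect to $N(0,I_{2k})$ is $p_0+\rho(p_1-p_0)$, where

$$p_0=E_sL_s\otimes E_sL_s\ge2/3,\qquad p_1=E_s(L_s\otimes L_s).$$

Let $s$ and $t$ be independent and uniform. Since $E_t\psi(s,t)$ does not depend on $s$,

$$\int(p_1-p_0)^2\,dN(0,I_{2k})=E\psi^2-(E\psi)^2\le E(\psi-1)^2\le\frac{E(s^\top t)^4}{16k^4}\le\frac3{16k^2}.$$

Here we used $(1-y)^{-1/2}-1\le y$ for $0\le y\le1/4$. The chi-squared divergence for one copy is therefore at most $9\rho^2/(32k^2)=9/(32J)$. For the whole of $(\xi,\eta)$ it is at most $\exp(9/32)-1<1/3$. The total variation distance between the two mixtures is thus less than $1/3$.

*The two targets are far apart.* By (14),

$$V=|\xi|^2+\frac T2,\qquad T=\sum_{j=1}^J\frac{(t_j^\top\xi_j)^2}{k}.$$

Given the signs, $t_j^\top\xi_j/k^{1/2}$ is centered normal with variance $1+(s_j^\top t_j)^2/(2k^2)\le3/2$. So the means of $T$ under the two priors differ by

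$$\gamma=\frac{\rho J(1-k^{-1})}2=\frac{(k-1)J^{1/2}}2,$$

and $\operatorname{Var}T\le7J$ under either prior. Chebyshev's inequality gives

$$P(|T-ET|\ge\gamma/4)\le448/(k-1)^2<1/10.$$

Given an estimator $\tilde V$, select the prior whose mean of $T$ is closer to $2(\tilde V-|\xi|^2)$. This test is correct whenever $|\tilde V-V|<\gamma/8$ and $|T-ET|<\gamma/4$. Its two error probabilities sum to at least $2/3$. Hence, under one of the priors,

$$P(|\tilde V-V|\ge\gamma/8)\ge\tfrac12\big(\tfrac23-\tfrac15\big)>\tfrac15.$$

Finally, $J\ge d/(2k)$ and $kd\ge\min(n,d^{4/3})/2$, so $\gamma\ge c\min(n^{1/2},d^{2/3})$. ∎

### Proof of Theorem 2.3

For either estimator in the theorem, the hypothesis and Lemmas A.2 and A.3 give

$$d\to\infty,\qquad b=o(d),\qquad \operatorname{tr}\mathcal K=o(d^2),\qquad Z=o_P(d).$$

Put $q=Mg$ and $r=Mm$, so that $\hat v=Mv+q$. By A5 and (9),

$$\|\Phi^*(qq^\top)\|+\|\Phi^*(rr^\top)\|=o(d^{1/2}/b). \tag{15}$$

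The Cauchy–Schwarz inequality gives $|q|^2\le d^{1/2}\|\Phi^*(qq^\top)\|$, and likewise for $r$. Thus $|q|^2+|r|^2=o(d/b)$. We will also use that $\|\Omega\|_\ell^2$ and $\|\Sigma\|_\ell^2$ are at most $K^2bd$.

*The normal limit.* The variable $|Mv|^2$ has mean in $[d/K,Kd]$ and variance at most $Cd$. So, with probability tending to one, both $|\hat v|^2$ and $V$ lie in $[d/C,Cd]$. Next,

$$|\hat v|^2(\hat\beta-\beta)=\hat v^\top\varepsilon+\hat v^\top r,\qquad \hat v^\top r=v^\top r+q^\top r=o_P(d^{1/2}).$$

Given $v$, the variable $\hat v^\top\varepsilon$ is a sum of independent centered block terms, and it has variance $V$. By A2 and Lemma A.1, the conditional fourth moments of these terms sum to at most

$$C\sum_B|\hat v_B|^4=O_P\Big(\sum_B\ell_B^2+|q|^4\Big)=o_P(d^2),$$

since $\sum_B\ell_B^2\le bd$. Lyapunov's theorem, applied conditionally, gives $|\hat v|^2(\hat\beta-\beta)/V^{1/2}\xrightarrow{d}N(0,1)$. It remains to prove that $\hat V_\lambda-V=o_P(d)$.

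*Three bounds on $A$.* We claim that

$$\|A\|=o_P(d),\qquad |Ar|=o_P(d),\qquad r^\top Ar=o_P(d). \tag{16}$$

Let $A_0=\mathcal K(vv^\top)$. Lemma A.2(d) gives $\|A_0\|=o_P(d)$. Also

$$\|A-A_0\|\le2|q||Mv|+|q|^2=O_P(d^{1/2}|q|).$$

This proves the first claim. By A5 it also gives $|(A-A_0)r|=o_P(d)$.

Let $t_1,\dots,t_d$ be an orthonormal basis of $\mathcal W^\perp$. By Lemma A.1,

$$E|A_0r|^2=\sum_jE\langle vv^\top,\mathcal K(t_jr^\top)\rangle^2\le|(\mathcal K\Omega)r|^2+Cd|r|^2\le Cd|r|^2=o(d^2).$$

This proves the second claim.

For the third, put $G=\mathcal K(rr^\top)$, so that $\|G\|\le|r|^2$. Then

$$r^\top Ar=v^\top Gv+2q^\top Gv+q^\top Gq=\langle rr^\top,\mathcal K\Omega\rangle+O_P\big(|r|^2+|q||r|^2+|q|^2|r|^2\big).$$

The first term is $o(d)$ by Lemma A.2(c) and (15). The remainder is $o_P(d)$ by A5. This proves (16).

*Consistency.* We have $Nm=r-(u^\top r)u$, and $u^\top r=\hat v^\top r/|\hat v|=o_P(1)$. By (16), both $|ANm|$ and $(Nm)^\top A(Nm)$ are $o_P(d)$. Now expand

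$$\hat V_\lambda=\varepsilon^\top NAN\varepsilon+2(Nm)^\top AN\varepsilon+(Nm)^\top A(Nm).$$

The middle term has conditional second moment at most $C|ANm|^2$, so it is $o_P(d)$. By (12) and (16), the first term is $\langle A,\Sigma\rangle+o_P(d)$. By (13),

$$V-\langle A,\Sigma\rangle=Z+\langle2qv^\top+qq^\top,\mathcal R\Sigma\rangle.$$

Lemma A.2(c) bounds the last inner product by

$$C(bd)^{1/2}\{\|\Phi^*(qv^\top)\|+\|\Phi^*(qq^\top)\|\}.$$

By (11), the first norm is $O_P(|q|)=o_P\{(d/b)^{1/2}\}$, and (15) controls the second. The bound is therefore $o_P(d)$, which completes the proof. ∎

### Proof of Theorem 2.4

Let $\Lambda$ be diagonal with entries $\Lambda_i=\hat v_i^2/M_{ii}$, where $\Lambda_i=0$ if $M_{ii}=0$. Since $Y=m+\varepsilon$ and $e=N\varepsilon$,

$$\hat V_P-V=m^\top\Lambda N\varepsilon+(\varepsilon^\top\Lambda N\varepsilon-V). \tag{17}$$

*Part (i).* We have $\operatorname{tr}(\Lambda M\Sigma)=V$. The conditional mean of (17) is therefore $-u^\top\Sigma\Lambda u$, which is at most $K\|\Lambda M\|$ in absolute value. Lemma A.1 gives

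$$E\{(\hat V_P-V)^2\mid v\}\le C(\|\Lambda M\|^2+|\Lambda m|^2)=C\sum_i\Lambda_i^2(M_{ii}+m_i^2).$$

The same lemma and the condition on $g$ give $E\Lambda_i^2\le C$, which proves (i).

*Part (ii).* Choose three disjoint groups of $h=\lfloor(n-d+2)/3\rfloor$ indices, and a set $Q$ of $d-2$ further indices. Let $\mathcal E$ be the plane of vectors that are constant on each group, vanish outside the groups, and sum to zero. Let $\mathcal W^\perp$ be spanned by $\mathcal E$ and the coordinate vectors indexed by $Q$. Let $m$ equal $R/(3h)^{1/2}$ on the groups and zero elsewhere. Then $m\in\mathcal W$ and $|m|=R$, and the bound on $\max_i|m_i|$ holds because $3h\ge n-d$.

Let $\zeta_a$ be $h^{-1/2}$ times the sum of the $v_i$ over group $a$. The $\zeta_a$ are independent standard normal variables. Put $\chi=\sum_a(\zeta_a-\bar\zeta)^2$. On group $a$, the weight $\Lambda_i$ equals $w_a=\tfrac32(\zeta_a-\bar\zeta)^2$.

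The vector $M\Lambda m$ lies in $\mathcal E$ and has squared norm $R^2\sum_a(w_a-\bar w)^2/3$. The projection of $u$ onto $\mathcal E$ has squared norm $\chi/|\hat v|^2$. Hence, for any $j\in Q$,

$$|N\Lambda m|^2\ge\frac{R^2}3\sum_a(w_a-\bar w)^2\cdot\frac{v_j^2}{\chi+v_j^2}.$$

The factor multiplying $R^2$ is almost surely positive, and its law does not depend on $n$, $d$ or $R$. Given $v$, the first term of (17) is centered normal with variance $|N\Lambda m|^2$. It therefore has second moment at least $cR^2$, and absolute value at least $cR$ with probability at least $c$.

The first term of (17) is odd in $\varepsilon$ and the second is even. For at least one of $\varepsilon$ and $-\varepsilon$, the sum is at least as large in absolute value as the first term. This proves the probability bound, and it also shows that the two terms are orthogonal.

The conditional variance of the second term is

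$$\|\Lambda N\|^2+\|N\Lambda N\|^2\ge\sum_{j\in Q}\Lambda_j^2N_{jj}\ge\sum_{j\in Q}\frac{v_j^4\,\chi}{\chi+v_j^2}.$$

Its expectation is at least $c(d-2)\ge cd/3$. This proves the bound on the mean squared error. ∎

### Proof of Proposition 3.2

The space $\mathcal W^\perp$ is spanned by $(\mathbf 1,0)$ and the vectors $(a,-a)$ with $a\perp\mathbf 1$. So $d=k$, and $M_{ii}$ equals $(1+k^{-1})/2$ in the first half of the sample and $(1-k^{-1})/2$ in the second. Since $Mg=g$, we have $(Mg)_i^2\le2M_{ii}$, and Theorem 2.4(i) gives the upper bound.

Choose an orthonormal basis $U$ of $\mathcal W^\perp$ whose first column is $k^{-1/2}(\mathbf 1,0)$. Then $U^\top\Sigma U=\operatorname{diag}(\theta,1,\dots,1)$, and

$$V=|\hat v|^2+(\theta-1)k\bar x^2,$$

where $\bar x\sim N(1,1/k)$ is the mean of $x$ over the first half of the sample.

Given $x$, the two laws of $MY$ differ only in one independent coordinate, which is $N(0,1/2)$ or $N(0,3/2)$. By Pinsker's inequality, their total variation distance is at most $\{(\log3-2/3)/4\}^{1/2}<1/3$. On the event $\bar x\ge1$, which has probability $1/2$, the two values of $V$ differ by at least $k$. The average over the two values of $\theta$ of $P(|\tilde V-V|\ge k/2)$ is therefore at least $\tfrac12\cdot\tfrac12\cdot\tfrac23=\tfrac16$. ∎
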